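# MultiKrum's robustness from a single second-moment estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** MultiKrum is a standard aggregation rule for learning with Byzantine workers. Bareilles, Bouaziz, Fageot and El Mhamdi bounded its robustness coefficient by the minimum of two terms, one constant and one decreasing in the number $m$ of averaged vectors, and derived the two terms separately. We give a short proof of their theorem in which both terms come from one estimate on the selected vectors. The proof uses only the triangle and Cauchy–Schwarz inequalities, with no parameter to optimize and no case distinction. It covers all admissible $n$, $f$ and $m$, and gives a sharper bound. As a by-product, we show that for $m=n-f$ the robustness coefficient is asymptotic to $4f/n$ as $f/n\to0$.

## 1. Introduction

In distributed learning, a server updates a model by combining vectors sent by $n$ workers. When $f$ of these workers are *Byzantine*, and so may send anything, the plain average must be replaced by a robust *aggregation rule*. MultiKrum [BEGS17] is a common choice. It scores each vector by its squared distances to its nearest neighbors, and averages the $m$ vectors of lowest score.

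The quality of a rule is measured by its *robustness coefficient* $\kappa^\star$: the worst-case ratio between its squared error and the variance of the honest vectors. The main theorem of Bareilles, Bouaziz, Fageot and El Mhamdi [BBFE26] bounds this coefficient for MultiKrum. Their proof goes through three lemmas and two intermediate theorems, one for each regime of the bound. It optimizes three parameters in Young's inequality, and treats $m\le f$ and $m>f$ separately.

We observe that the second regime needs no analysis of its own. The deviations of the honest vectors from their mean sum to zero, so every large honest subset has its mean near the honest mean. This cancellation improves the estimate behind the first regime enough for the second to follow from it by Cauchy–Schwarz.

### 1.1. Contributions

- We give a short, self-contained proof of the main theorem of [BBFE26] (Theorem 1), through a sharper bound (Theorem 2).
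- We show that the same inequalities determine the coefficient of $(n-f)$-MultiKrum asymptotically (Theorem 3). This result is not needed for the main proof.

Section 2 gives the definitions, Section 3 states the bounds, and Section 4 contains the whole proof of the main theorem. Section 5 compares the bounds numerically, and Section 6 concludes.

### 1.2. Background & related work

**Analyses of Krum and MultiKrum.** Both rules are due to Blanchard et al. [BEGS17]. Farhadkhani et al. [FGG+22, Prop. 6] bound the error of MultiKrum by a multiple of the diameter of the honest vectors. Allouah et al. [AFG+23] introduce the variance-based criterion used here and prove that Krum satisfies it. The closest work is [BBFE26], which contains the only earlier proof of Theorem 1 that we know of. Table 1 compares the results.

| | Krum ($m=1$) | MultiKrum ($m=n-f$) |
|---|---|---|
| [AFG+23] | $6\frac{n-f}{n-2f}$ | not treated |
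| [BBFE26] | $(\sqrt2+1)^2\frac{n-f}{n-2f}$ | $\frac{n-f}{n-2f}\Big(\frac{\sqrt{n-2f}+\sqrt{2f}}{\sqrt{n-f}}+\frac f{n-f}\Big)^2$ |
| This work | $\Big(\sqrt2+\sqrt{\frac f{n-f}}\Big)^2\frac{n-f}{n-2f}$ | $\Big(1+\sqrt{\frac n{n-f}}\Big)^2\frac f{n-2f}$ |

*Table 1: Upper bounds on the robustness coefficient.*

**Ideas taken from earlier work.** We keep three ideas from [BBFE26]: comparing the selected scores with the average honest score, finding $n-2f$ honest points in every neighborhood, and splitting the selected set into honest and Byzantine parts. For Krum, the first two already appear in [AFG+23, Prop. 3]. Comparing a selected vector with the mean of its honest neighbors goes back to the stochastic analysis of Krum [BEGS17, XKG18].

**Means of subsets.** Lemma 1 below is classical. For real numbers, it is Samuelson's inequality [Sam68] in the extended form of Mallows and Richter [MR69]. In robust estimation, this stability of subset means is called *resilience* [SCV18]. Our contribution is to notice that it reduces the two regimes of [BBFE26] to one estimate. All the ingredients are proved below.

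## 2. MultiKrum and its robustness

**Notations.** Throughout, $n,f,m$ are integers with $f\ge0$, $n>2f$ and $1\le m\le n-f$. We write
$$h=n-f,\qquad k=n-2f=h-f.$$
The inputs are $x_1,\dots,x_n\in\mathbb R^d$, and $\|\cdot\|$ is the Euclidean norm. For a nonempty set $A\subset[n]=\{1,\dots,n\}$, let
$$\bar x_A=\frac1{|A|}\sum_{i\in A}x_i,\qquad \Sigma_A=\frac1{|A|}\sum_{i\in A}\|x_i-\bar x_A\|^2 .$$
The next two definitions are those of [BBFE26].

### 2.1. MultiKrum

For $x\in\mathbb R^d$, let $\mathcal N(x)$ be the set of indices of the $h$ inputs nearest to $x$. The *score* of $x$ is
$$s(x)=\frac1h\sum_{j\in\mathcal N(x)}\|x-x_j\|^2 .$$

**Definition 1.** Let $T\subset[n]$ consist of $m$ indices with the lowest scores $s(x_i)$. The output of *$m$-MultiKrum* is $\bar x_T$. The case $m=1$ is *Krum*.

Our upper bounds hold however ties are broken in $\mathcal N(x)$ and in $T$.

### 2.2. The robustness coefficient

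**Definition 2.** The *robustness coefficient* of $m$-MultiKrum is
$$\kappa_m^\star=\sup\frac{\|\bar x_T-\bar x_S\|^2}{\Sigma_S},$$
where the supremum runs over all inputs and all $S\subset[n]$ of size $h$, and ratios $0/0$ are ignored.

We call the indices in $S$ *honest*, and the other $f$ indices *Byzantine*.

## 3. The bounds on $\kappa_m^\star$

### 3.1. The upper bound

Our goal is the following result.

**Theorem 1** ([BBFE26, Theorem 1]). *For $n>2f$ and $1\le m\le n-f$,*
$$\kappa_m^\star\le\frac{n-f}{n-2f}\,\min\left\{(\sqrt2+1)^2,\ \left(\frac{\sqrt{n-2f}}{\sqrt m}+\frac{\sqrt{2f}}{\sqrt m}+\frac fm\right)^2\right\}.$$

The display in the arXiv version of [BBFE26] has the sign $\ge$. This is a misprint: the result is announced and proved there as an upper bound.

Our argument gives the following sharper form, which is constant for small $m$ and then proportional to $1/m$.

**Theorem 2.** *Under the same assumptions,*
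$$\kappa_m^\star\le\min\left\{\rho^2,\ \frac{(\sqrt h+\rho\sqrt f)^2}{m}\right\},\qquad\text{where}\quad \rho=\frac{\sqrt{2h}+\sqrt f}{\sqrt k}.$$

### 3.2. Two sharp cases

The value $\rho^2$ can be attained. Take $n=3f$ and $m\le f$, so that $\rho=3$. For a unit vector $e$, place $f$ inputs at each of $3e$, $e$ and $-e$, in this order, and let $S$ index the last two groups. Then $\bar x_S=0$, $\Sigma_S=1$, and every input has score $2$. If ties go to the smallest index, the output is $3e$. Hence $\kappa_m^\star=9$ for this tie-breaking rule.

For $m=n-f$, Appendix A improves the order of the bound.

**Theorem 3.** *For $n>2f$,*
$$\kappa_{n-f}^\star\le\left(1+\sqrt{\frac n{n-f}}\right)^2\frac f{n-2f}.$$

By [BBFE26, Theorem 4], $\kappa_{n-f}^\star\ge4f/(n-2f)$ when $n>3f>0$. The two bounds together give $\kappa^\star_{n-f}=(4+o(1))\,f/n$ as $f/n\to0$ with $f\ge1$. In the same limit, the bound of Theorem 1 tends to $1$.

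## 4. Proofs

Fix the inputs and the honest set $S$, and put $\sigma=\sqrt{\Sigma_S}$. Translating all inputs changes neither their scores nor $\bar x_T-\bar x_S$. We may therefore assume
$$\sum_{j\in S}x_j=0,\qquad\sum_{j\in S}\|x_j\|^2=h\sigma^2. \tag{1}$$

### 4.1. The mean of an honest subset

**Lemma 1.** *If $U\subset S$ and $|U|\ge k$, then $\|\bar x_U\|\le\sigma\sqrt{f/k}$.*

*Proof.* By (1), $\bar x_U=\sum_{j\in S}\big(\frac{\mathbf 1_{j\in U}}{|U|}-\frac1h\big)x_j$. The squares of these coefficients sum to $\frac1{|U|}-\frac1h\le\frac f{kh}$. Cauchy–Schwarz then gives $\|\bar x_U\|^2\le\frac f{kh}\cdot h\sigma^2$. ∎

### 4.2. The key lemma

**Lemma 2.** *The selected vectors satisfy $\sum_{i\in T}\|x_i\|^2\le m\rho^2\sigma^2$.*

*Proof.* Let $x\in\mathbb R^d$. Since $\mathcal N(x)$ indexes the $h$ inputs nearest to $x$, (1) gives
$$s(x)\le\frac1h\sum_{j\in S}\|x-x_j\|^2=\|x\|^2+\sigma^2. \tag{2}$$
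So the $h$ honest scores have average at most $2\sigma^2$. As $m\le h$, so do the $m$ lowest scores: $\sum_{i\in T}s(x_i)\le2m\sigma^2$.

Conversely, the score controls the norm. The set $U=\mathcal N(x)\cap S$ has at least $h-f=k$ elements, so by Cauchy–Schwarz
$$\|x-\bar x_U\|^2\le\frac1{|U|}\sum_{j\in U}\|x-x_j\|^2\le\frac hk\,s(x).$$
With Lemma 1, this yields
$$\|x\|\le\sqrt{h/k}\,\sqrt{s(x)}+\sigma\sqrt{f/k}. \tag{3}$$
Apply (3) to each selected vector and use the triangle inequality in $\mathbb R^m$:
$$\Big(\sum_{i\in T}\|x_i\|^2\Big)^{1/2}\le\sqrt{h/k}\,\sqrt{2m\sigma^2}+\sqrt m\,\sigma\sqrt{f/k}=\sqrt m\,\rho\sigma.\qquad∎$$

### 4.3. Both regimes

*Proof of Theorem 2.* By Cauchy–Schwarz and Lemma 2,
$$\|\bar x_T\|^2\le\frac1m\sum_{i\in T}\|x_i\|^2\le\rho^2\sigma^2 .$$
Next, $T$ contains at most $m$ honest and at most $f$ Byzantine indices. Apply Cauchy–Schwarz to each group, using (1) for the first and Lemma 2 for the second:
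$$m\|\bar x_T\|\le\sum_{i\in T\cap S}\|x_i\|+\sum_{i\in T\setminus S}\|x_i\|\le\sqrt m\cdot\sqrt h\,\sigma+\sqrt f\cdot\sqrt m\,\rho\sigma .$$
Dividing by $m$ and squaring gives the second bound. ∎

*Proof of Theorem 1.* By the definition of $\rho$,
$$\rho=\sqrt{\frac hk}\left(\sqrt2+\sqrt{\frac fh}\right),\qquad
\frac{\sqrt h+\rho\sqrt f}{\sqrt m}=\sqrt{\frac hk}\left(\frac{\sqrt k}{\sqrt m}+\frac{\sqrt{2f}}{\sqrt m}+\frac f{\sqrt{mh}}\right).$$
Since $f\le h$ and $m\le h$, we have $\sqrt{f/h}\le1$ and $f/\sqrt{mh}\le f/m$. Theorem 2 gives the claim. ∎

*Remark.* The argument of [BBFE26] for the constant regime gives Lemma 2 with $(\sqrt2+1)\sqrt{h/k}$ in place of $\rho$. With that constant, the computation above produces the term $\sqrt{f/m}$ instead of $f/m$, which is too large when $m>f$. Lemma 1 replaces the summand $1$ by $\sqrt{f/h}$, and this is what makes a second analysis of the scores unnecessary.

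## 5. Numerical illustration

Table 2 evaluates the two general bounds for $n=100$ and $f=10$, the values used in [BBFE26]. For $m=90$, Theorem 3 and the lower bound quoted after it give $0.5\le\kappa^\star_{90}\le0.528$.

| $m$ | 1 | 30 | 50 | 70 | 90 |
|---|---|---|---|---|---|
| Theorem 1 | 6.56 | 6.56 | 4.95 | 3.43 | 2.62 |
| Theorem 2 | 3.44 | 3.44 | 3.44 | 3.37 | 2.62 |

*Table 2: Upper bounds on $\kappa_m^\star$, rounded to two decimals.*

## 6. Concluding remarks

Both regimes of the MultiKrum bound follow from one fact: in quadratic mean, the selected vectors lie within $\rho$ honest standard deviations of the honest mean. The proof uses the selection rule only through the inequality $\frac1m\sum_{i\in T}s(x_i)\le2\Sigma_S$, so Theorems 1 and 2 hold for any selection of $m$ inputs with this property. We do not determine $\kappa_m^\star$ exactly for general $n$, $f$ and $m$.

## Appendix A. The bound for $m=n-f$

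We keep the setting of Section 4. The one extra step is to match the selected Byzantine indices with the rejected honest ones. This is a standard way to compare two sets of size $n-f$; see for instance the analysis of nearest neighbor mixing in [AFG+23].

*Proof of Theorem 3.* Since $|T|=|S|=h$, the sets $T\setminus S$ and $S\setminus T$ have the same size $u\le f$. No selected score exceeds a rejected one, so (1) and (2) give
$$\sum_{i\in T\setminus S}s(x_i)\le\sum_{j\in S\setminus T}s(x_j)\le h\sigma^2+u\sigma^2\le n\sigma^2 .$$
By (3) and Cauchy–Schwarz,
$$\sum_{i\in T\setminus S}\|x_i\|\le\sigma\sqrt{hnf/k}+u\,\sigma\sqrt{f/k}.$$
Since $|T\cap S|=h-u\ge k$, Lemma 1 gives
$$\Big\|\sum_{i\in T\cap S}x_i\Big\|\le(h-u)\,\sigma\sqrt{f/k}.$$
Adding the last two bounds and dividing by $h$ yields $\|\bar x_T\|\le\big(1+\sqrt{n/h}\big)\,\sigma\sqrt{f/k}$. ∎
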